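\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}

\title{A sharp efficiency bound for the continuous double auction with censored zero-intelligence traders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous double auction with finitely many buyers and sellers, each trading at most one unit, is considered. All quotes are cleared after every transaction, and the auction runs until no profitable transaction is left. The traders have zero intelligence: they quote a uniformly random price from the whole price range, and quotes that could cause a loss are discarded. It is shown that, for all supply and demand schedules, the expected surplus is at least $3/4$ of the maximum. An example of Gode and Sunder shows that this constant is sharp. No loss-avoiding rule that draws quotes independently from a distribution depending only on the trader's own valuation guarantees more, so uniform quoting is optimal among these rules. The common variant in which quotes are drawn uniformly from the trader's no-loss range has no such guarantee. Its worst-case efficiency, over markets with a competitive price at least $\delta$ from the ends of the price range, is of order $\sqrt\delta$. (JEL D440, D610)
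\end{abstract}
KEYWORDS: Continuous double auction; zero-intelligence traders; ZI-C model; allocative efficiency; worst-case analysis.

\section{Introduction}
Two experiments have shaped our view of the continuous double auction (CDA). Smith (1962) found that people who know only their own valuations reach nearly competitive outcomes in it. Gode and Sunder (1993a) replaced the people by programs that quote at random, subject only to a no-loss constraint, and found that almost all gains from trade were still realized. They concluded that efficiency comes mainly from the rules of the market. Their zero-intelligence constrained (ZI-C) traders are still a standard benchmark, see for instance Caton, Schuler and Vallier (2026).

This conclusion rests on particular supply and demand schedules. It is not clear how bad other schedules can be. A buyer whose valuation is below the competitive price may take a unit that should have gone to someone else. Such extramarginal traders can be arbitrarily numerous, and each of their transactions changes the market that remains. In this paper we determine how much surplus the auction guarantees, whatever the valuations.

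We study the complete CDA proposed by Ruijgrok (2012). Randomly selected traders make bids and asks until the best bid and the best ask cross. The two successful traders leave, all quotes are cleared, and the next unit is auctioned. The no-loss constraint can be imposed in two ways. Under the {\it censored} rule, a trader draws a price from the whole price range, and the quote is ignored if it could cause a loss. Under the {\it rescaled} rule, which is common in simulations and is the one used by Ruijgrok, the price is drawn from the trader's own no-loss range. A valid quote has the same distribution in both cases. The rules differ in how often a trader produces one.

Our main result is that the censored rule yields an expected efficiency of at least $3/4$ in every finite market of single-unit traders. We also show that this is the best guarantee available to any loss-avoiding rule that uses only the trader's own valuation and has no memory. Quoting one's true valuation, for example, guarantees at most $1/2$. For the rescaled rule the efficiency can be arbitrarily close to zero, but only if the competitive price is close to an end of the price range. We determine the order of magnitude of this effect.

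The closest earlier work is that of Gode and Sunder (1993b, 1997). They asked for lower bounds on expected efficiency, and calculated it for markets built around a single intramarginal buyer and seller. The example that gives $75\%$ is theirs. We prove that, under the censored rule, no market is worse. We know of no earlier positive lower bound for arbitrary supply and demand. LiCalzi and Pellizzari (2008) showed that clearing the quotes after each transaction matters greatly for efficiency, and we keep that assumption. Cliff and Bruten (1997) argued that ZI-C prices need not approach the competitive price. Our bound concerns the allocation and does not require that they do.

Our starting point is Ruijgrok's closed expression for the outcome of a single-item auction, from which he derived the ZI-C price distribution observed by Othman (2008). Lemma \ref{pair} below is a version of this expression for a finite market. The new work lies in controlling the whole sequence of single-item auctions.

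The traders in this paper are not strategic, and no claim about equilibrium is made. For comparison, Liu, Qin, Ren and Wang (2026) show that an incentive compatible, individually rational and budget balanced mechanism can guarantee only half of the expected gains from trade, already with one buyer and one seller.

Section 2 defines the auction and section 3 gives the distribution of its outcomes. Section 4 describes the effect of extramarginal traders, and section 5 proves the bound $3/4$. Other quoting rules are considered in section 6 and the rescaled rule in section 7. Concluding remarks are in section 8, and the longer calculations in the appendices.

\section{The model}
A {\it market} consists of finitely many buyers, with values $v_i\in[0,1]$, and finitely many sellers, with costs $c_j\in[0,1]$. Each trader can trade one unit.

At each of the times $1,2,\ldots$ one of the remaining traders is selected, uniformly and independently of the past, and may make a quote. A trader can be selected many times, and makes a fresh draw each time. As soon as the highest bid is at least the lowest ask, their owners trade at the price of the earlier of the two quotes. They leave the market and all quotes are cancelled. The auction continues as long as a transaction is possible.

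Under the {\it censored rule}, the selected trader draws a price uniformly from $[0,1]$. A bid above the buyer's value, or an ask below the seller's cost, is ignored. Under the {\it rescaled rule}, buyer $i$ bids uniformly on $[0,v_i]$ and seller $j$ asks uniformly on $[c_j,1]$. Here we leave out buyers of value $0$ and sellers of cost $1$, who never trade. Under both rules the auction ends, with probability one, when no remaining buyer has a value above the cost of a remaining seller.

A transaction between a buyer of value $v$ and a seller of cost $c$ produces the surplus $v-c$. Let $V$ be the expected total surplus of the auction. Let $W$ be the maximal surplus, that is, the maximum of $\sum v_i-\sum c_j$ over all sets containing equally many buyers and sellers. When $W>0$, the {\it efficiency} is $V/W$.

The reflection $y\mapsto1-y$ of prices exchanges buyers and sellers and preserves both rules. Every statement below therefore has a {\it mirror image}, which we use without separate proof. We write $s^+=\max(s,0)$.

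\section{Distribution of outcomes}
Under both rules, a trader's valid quotes have a constant density, which we call the trader's weight. All weights equal one for the censored rule. For the rescaled rule, buyer $i$ has weight $w_i=1/v_i$ and seller $j$ has weight $w_j=1/(1-c_j)$. For real $y$ define
\begin{align*}
A(y)=\sum_jw_j(y-c_j)^+,\qquad B(y)=\sum_iw_i(v_i-y)^+,\qquad \Phi=A+B,
\end{align*}
and put $a=A'$ and $b=-B'$. If $W>0$, then $\Phi$ is positive everywhere.

\begin{lem}\label{pair}
Let $W>0$. Under either rule, the probability that the first transaction is between buyer $i$ and seller $j$, at a price in ${\rm d}y$, is
\begin{align*}
w_iw_j\,\frac{v_i-c_j}{\Phi(y)^2}\dd y\qquad\mbox{for } c_j<y<v_i,
\end{align*}
and zero for other $y$.
\end{lem}
\noindent{\bf Proof}: See Appendix \ref{apair}.\\

Summing over $i$ and $j$, we find that the first price has distribution function and density
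\begin{align}\label{T}
T=\frac A\Phi,\qquad T'=\frac{aB+bA}{\Phi^2},
\end{align}
which is Ruijgrok's formula. {\it From here to the end of section 5 we consider the censored rule.} The probability that $i$ and $j$ make the first transaction is then
\begin{align}\label{Pij}
P_{ij}=(v_i-c_j)^+\int_{c_j}^{v_i}\frac{{\rm d}y}{\Phi(y)^2}.
\end{align}
Within a given market, $P_{ij}$ is a nondecreasing function of $v_i$ and a nonincreasing function of $c_j$.

The example of Gode and Sunder has one seller of cost $0$, one buyer of value $1$ and $K$ buyers of value $1/2$. On $[0,1]$ we have $\Phi(y)=1+K(1/2-y)^+$. By (\ref{Pij}), the unit goes to a buyer of value $1/2$ with probability $K/(2K+4)$. Therefore
\begin{align}\label{example}
\frac VW=\frac34+\frac1{2K+4}.
\end{align}

\section{Inside and outside traders}
A {\it split} of a market is a price $p$, together with a division of the traders into {\it inside} and {\it outside} traders, such that
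\begin{align*}
&v_i\ge p \mbox{ for inside buyers}, &&v_i\le p\mbox{ for outside buyers},\\
&c_j\le p \mbox{ for inside sellers}, &&c_j\ge p\mbox{ for outside sellers}.
\end{align*}
There are $m$ inside buyers, with margins $z_i=v_i-p$, and $n$ inside sellers, with margins $x_j=p-c_j$. The average margins are $\bar z$ and $\bar x$, and we put
\begin{align*}
F=\Phi(p)=\sum z_i+\sum x_j.
\end{align*}
Sums involving margins always run over inside traders.

Since $v-c\le(v-p)^++(p-c)^+$, we have $W\le F$. We call the split {\it balanced} if $m=n$. In that case the inside traders can all be matched, so $W=F$, and $p$ is a {\it competitive price}. A balanced split always exists. Indeed, order the traders so that $v_1\ge v_2\ge\ldots$ and $c_1\le c_2\le\ldots$, and let $q$ be the number of indices $k$ with $v_k>c_k$. Put the first $q$ traders of each side inside, and choose $p$ between $\max(c_q,v_{q+1})$ and $\min(v_q,c_{q+1})$, omitting terms that do not exist.

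Two outside traders never trade with each other. The first transaction is therefore of one of three types:
\begin{center}
\begin{tabular}{cl}
type $0$: & an inside buyer and an inside seller,\\
type $+$: & an inside buyer and an outside seller,\\
type $-$: & an outside buyer and an inside seller.
\end{tabular}
\end{center}
Their probabilities are $P_0$, $P_+$ and $P_-$. With $v$ and $c$ the valuations of the successful traders, we define the expected losses
\begin{align*}
L_+=\E[\,c-p\,;\mbox{ type }+],\qquad L_-=\E[\,p-v\,;\mbox{ type }-].
\end{align*}

\subsection{Outside sellers as a random price ceiling}
A very large number of sellers with the same cost acts as a price ceiling. We will see that any collection of outside sellers can be compared to a ceiling at a random height. For $t\ge0$ write $\Phi(p+t)=I(t)+J(t)$, where
\begin{align*}
I(t)=\sum(x_j+t)+\sum(z_i-t)^+,\qquad J(t)=\sum_{j\ {\rm outside}}(p+t-c_j)^+ .
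\end{align*}
Define
\begin{align*}
\omega(t)=\left(\frac{I(t)}{I(t)+J(t)}\right)^2,
\end{align*}
with $\omega(t)=1$ whenever $J(t)=0$. Since $I(t)/t$ is nonincreasing and $J(t)/t$ is nondecreasing, $\omega$ is nonincreasing. The {\it ceiling} of the split is a random variable $U_+\in[0,\infty]$ with $\Pr(U_+\ge t)=\omega(t)$, and we put
\begin{align*}
h_+(z)=\E\min(z,U_+)=\int_0^z\omega(t)\dd t .
\end{align*}
This function is concave and nondecreasing. The {\it floor} $U_-$ and the function $h_-$ are the mirror images of $U_+$ and $h_+$. The following property is immediate from the definition:
\begin{align}\label{harden}
\mbox{removing inside traders or outside buyers does not increase $h_+$.}
\end{align}

\begin{lem}\label{ceiling}
Let $W>0$ and take a split with $m\le n+1$. For an inside buyer $i$, let $r_i(t)=(z_i-t)/I(t)$ if $t<z_i$, and $r_i(t)=0$ otherwise. Then
\begin{align*}
\sum_{j\ {\rm outside}}P_{ij}=\E\,r_i(U_+),\qquad
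\sum_{j\ {\rm outside}}(c_j-p)P_{ij}\le\E\big[\min(z_i,U_+)\,r_i(U_+)\big].
\end{align*}
\end{lem}
\noindent{\bf Proof}: See Appendix \ref{aceiling}.\\

If $m\le n$, then $I(t)\ge F$ for all $t$, and the lemma gives
\begin{align}\label{wall}
P_+\le\frac1F\sum\E(z_i-U_+)^+,\qquad
L_+\le\frac1F\sum\E\big[\min(z_i,U_+)(z_i-U_+)^+\big].
\end{align}

\subsection{Large margins trade first}
We will use Chebyshev's inequality: two nondecreasing functions of the same random variable have nonnegative covariance. We also need a standard variant.

\begin{lem}\label{cross}
Let $g$ be convex on $[0,\infty)$ with $g(0)\le0$, and let $s_1,\ldots,s_k\ge0$ satisfy $\sum g(s_l)=0$. Then $\sum g(s_l)f(s_l)\ge0$ for every nondecreasing $f$.
\end{lem}
\noindent{\bf Proof}: The points $s_l$ where $g\le0$ lie to the left of those where $g>0$. Choose a constant $C$ that separates the values of $f$ on these two groups. Every term of $\sum g(s_l)(f(s_l)-C)$ is then nonnegative.\qed\\

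Let $G_b$ be the margin of the first successful buyer if he is inside, and zero otherwise. Define $G_s$ in the same way for the seller. The auction favours traders with large margins, by at least the following amount.

\begin{lem}\label{select}
Let $W>0$. For every split with $n\ge1$,
\begin{align*}
\E\,G_s\ge\bar x\,(P_0+P_-)+\frac1F\sum(x_j-\bar x)^2 .
\end{align*}
\end{lem}
\noindent{\bf Proof}: See Appendix \ref{aselect}.

\section{Efficiency of the complete auction}
\begin{thm}\label{main}
Under the censored rule, every finite market of single-unit traders satisfies
\begin{align*}
V\ge\tfrac34W .
\end{align*}
The constant $3/4$ cannot be replaced by a larger one.
\end{thm}
Sharpness follows from (\ref{example}). To prove the inequality, one might hope that every transaction realizes, on average, $3/4$ of the amount by which it lowers $W$. This is false. Take a seller of cost $0$, a buyer of value $1$, very many buyers of value $1/3$ and very many sellers of cost $2/3$. In the limit, the first transaction has expected surplus $5/9$ and lowers $W$ by $7/9$ on average. However, if the seller of cost $0$ goes to the wrong buyer, the buyer of value $1$ is left facing a ceiling, and he collects all of his remaining surplus. We need an induction hypothesis that records this.

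For a split with $m=n+1$, define
\begin{align*}
\varphi(z)=\frac z4-h_+(z),\qquad \theta=\frac1m\sum\varphi(z_i).
\end{align*}
The function $\varphi$ is convex and $\varphi(0)=0$. We write $\bar h_+$ for the average of the $h_+(z_i)$, and $\bar h_-$ for the average of the $h_-(x_j)$. Thus $\theta=\bar z/4-\bar h_+$.

\begin{lem}\label{induction}
Under the censored rule, every market satisfies
\begin{enumerate}
\item $V\ge\frac34F$ for every balanced split,
\item $V\ge\frac34F+\theta$ for every split with $m=n+1$.
\end{enumerate}
\end{lem}
Part 1 is the inequality of Theorem \ref{main}. We use induction on the number of traders. Assuming both parts and their mirror images for smaller markets, we prove first part 1 and then part 2. The case $W=0$, which starts the induction, needs no hypothesis.

Both parts use the same accounting. Suppose $W>0$. The first transaction has expected surplus $\E(G_b+G_s)-L_+-L_-$. It leaves a smaller market, in which $\Phi(p)$ equals $\tilde F=F-G_b-G_s$, and the auction starts afresh. If this smaller market has expected surplus at least $\frac34\tilde F+\tilde\theta$, where $\tilde\theta$ depends on the transaction, then
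\begin{align}\label{account}
V-\tfrac34F\ \ge\ \tfrac14\E(G_b+G_s)-L_+-L_-+\E\,\tilde\theta .
\end{align}

\subsection{Proof of part 1}
We may assume that $F=W>0$, so $m=n\ge1$. By the induction hypothesis and (\ref{harden}), we can take
\begin{align*}
\tilde\theta=\begin{cases}0&\mbox{for type }0,\\ \bar z/4-\bar h_+&\mbox{for type }-,\\ \bar x/4-\bar h_-&\mbox{for type }+.\end{cases}
\end{align*}
By (\ref{account}), it is enough to show that
\begin{align}\label{goal1}
(L_++P_+\bar h_-)+(L_-+P_-\bar h_+)\ \le\ \tfrac14\big(\E\,G_b+P_-\bar z+\E\,G_s+P_+\bar x\big).
\end{align}
Let $Z$ be the margin of a uniformly chosen inside buyer and $X$ that of a uniformly chosen inside seller. Take $Z$, $X$, $U_+$ and $U_-$ independent. By Lemma \ref{select} and its mirror image, and because $\bar z+\bar x=F/n$, the right-hand side of (\ref{goal1}) is at least
\begin{align*}
\frac14\Big(\bar z+\bar x+\frac nF({\rm Var}\,Z+{\rm Var}\,X)\Big)=\frac n{4F}\,\E(Z+X)^2 .
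\end{align*}
For the left-hand side, put $\Delta=\min(Z,U_+)+\min(X,U_-)$. From (\ref{wall}), its mirror image and independence,
\begin{align*}
L_++P_+\bar h_-\le\frac nF\,\E\big[\Delta\,(Z-U_+)^+\big],\qquad
L_-+P_-\bar h_+\le\frac nF\,\E\big[\Delta\,(X-U_-)^+\big].
\end{align*}
These two bounds add up to $\frac nF\E[\Delta(Z+X-\Delta)]$. Since $\Delta(Z+X-\Delta)\le\frac14(Z+X)^2$, inequality (\ref{goal1}) follows.

\subsection{Proof of part 2}
Let $d\ge0$ be the distance from $p$ to the nearest valuation of an inside buyer or an outside seller. The price $p+d$, with the same inside traders, is also a split. Passing to it lowers $F$ by $d$, because $m=n+1$. It also lowers each $z_i$ and each $h_+(z_i)$ by $d$, because $\omega=1$ on $[0,d]$. So $\frac34F+\theta$ is unchanged, and we may assume that $d=0$. One of the following then holds:
\begin{itemize}
\item[(A)] some inside buyer has value $p$;
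\item[(B)] some outside seller has cost $p$.
\end{itemize}
Changing the status of this trader gives a balanced split, so $F=W$. If $\theta\le0$, the claim follows from part 1. We therefore assume that $\theta>0$, which implies $W>0$.

By (\ref{account}), it is enough to show that
\begin{align}\label{goal2}
C_++C_0+C_-\ge0,
\end{align}
where
\begin{align*}
C_+&=\E[\,G_b/4+\tilde\theta-\theta\,;\mbox{ type }+]-L_+,\\
C_0&=\E[\,G_b/4+\tilde\theta-\theta\,;\mbox{ type }0],\\
C_-&=\E[\,\tilde\theta-\theta\,;\mbox{ type }-]+\tfrac14\E\,G_s-L_- .
\end{align*}
Let $P_i^+$ and $P_i^0$ be the probabilities that inside buyer $i$ makes the first transaction and that it has type $+$ or type $0$, respectively. By (\ref{Pij}), both are nondecreasing functions of $z_i$.

\paragraph{Step 1: $C_+\ge0$.}
A transaction of type $+$ leaves a balanced split, so we take $\tilde\theta=0$. Because $n=m-1$, the function
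\begin{align*}
I(t)-(z_i-t)^+=\sum x_j+\sum_{k\ne i}\max(z_k,t)
\end{align*}
is nonnegative and nondecreasing. Hence $r_i$ is nonincreasing. Lemma \ref{ceiling} and Chebyshev's inequality give $L_+\le\sum h_+(z_i)P_i^+$, so that
\begin{align*}
C_+\ge\sum(\varphi(z_i)-\theta)P_i^+ .
\end{align*}
This is nonnegative by Lemma \ref{cross}, applied to $g=\varphi-\theta$. Here we use that $g(0)=-\theta<0$.

If $n=0$, only type $+$ occurs and the proof is complete. From now on, $n\ge1$.

\paragraph{Step 2: $C_0\ge P_0\bar z/4$.}
Suppose buyer $i$ makes a transaction of type $0$. By the induction hypothesis and (\ref{harden}), we can take
\begin{align*}
\tilde\theta=\frac1{m-1}\sum_{k\ne i}\varphi(z_k)=\theta-\frac{\varphi(z_i)-\theta}{m-1}.
\end{align*}
Therefore
\begin{align*}
C_0=\sum P_i^0\Big(\frac{z_i}4-\frac{\varphi(z_i)-\theta}{m-1}\Big).
\end{align*}
The expression in brackets is nondecreasing in $z_i$, since $m\ge2$ and $\varphi$ has slope at most $1/4$. Its average is $\bar z/4$. Chebyshev's inequality gives the claim.

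\paragraph{Step 3: the market after a transaction of type $-$.}
We show that there is a number $\tau\in[0,\bar z]$ such that we can take
\begin{align}\label{tau}
\tilde\theta=\theta-\tfrac34\tau\quad\mbox{for type }-,\qquad\mbox{and such that}\qquad P_0+P_-\ge\frac{n(\bar x+\tau)}F .
\end{align}
By (\ref{T}), the price is below $p$ with probability $n\bar x/F$, and in that event the seller is inside. This proves the second assertion for $\tau=0$.

In case (A) we take $\tau=0$. After the transaction, move the buyer of value $p$ outside. This does not affect $I$ or $J$, and it leaves $m-1$ inside buyers and $n-1$ inside sellers. By (\ref{harden}) and $\varphi(0)=0$, the new value of $\theta$ is at least $m\theta/(m-1)\ge\theta$. The induction hypothesis then gives (\ref{tau}).

In case (B), consider the balanced split of the present market obtained by moving the seller of cost $p$ inside. Its ceiling $U^*$ is given by
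\begin{align*}
\omega^*(t)=\Big(\frac{I(t)+t}{\Phi(p+t)}\Big)^2\le4\,\omega(t),
\end{align*}
where we used $I(t)\ge nt\ge t$. Let $\tau$ be the average of $\E\min(z_i,U^*)$ over the inside buyers. Then $\tau\le\bar z$ and $\bar h_+\ge\tau/4$. After a transaction of type $-$, this split has $m$ inside buyers and $m-1$ inside sellers. By (\ref{harden}), its value of $\theta$ is at least
\begin{align*}
\bar z/4-\tau=\theta-(\tau-\bar h_+)\ge\theta-\tfrac34\tau .
\end{align*}
The induction hypothesis gives the first assertion of (\ref{tau}).

For the second assertion, note that the price exceeds $p$ with probability $m\bar z/F$. By (\ref{wall}), an outside seller of the balanced split trades with probability at most $m(\bar z-\tau)/F$. So with probability at least $m\tau/F$, one of its $m$ inside sellers trades at a price above $p$. By Lemma \ref{pair}, a seller with margin $x$ does so with probability
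\begin{align*}
\sum_i(z_i+x)\int_p^{v_i}\frac{{\rm d}y}{\Phi(y)^2}.
\end{align*}
This is smallest for the added seller, whose margin is zero. The $n$ original inside sellers therefore account for at least $n\tau/F$. Adding the probability $n\bar x/F$ of a price below $p$ proves (\ref{tau}).

\paragraph{Step 4: $C_-\ge-P_0\bar z/4$.}
Since $n\le m$, the mirror image of (\ref{wall}) applies. It gives
\begin{align*}
L_-+\tau P_-\le\frac1F\sum\E\big[(\min(x_j,U_-)+\tau)(x_j-U_-)^+\big]\le\frac1{4F}\sum(x_j+\tau)^2,
\end{align*}
because the two factors add up to $x_j+\tau$. By (\ref{tau}) and Lemma \ref{select},
\begin{align*}
\frac1F\sum(x_j+\tau)^2&=\frac{n(\bar x+\tau)^2}F+\frac1F\sum(x_j-\bar x)^2\\
&\le(\bar x+\tau)(P_0+P_-)+\frac1F\sum(x_j-\bar x)^2\ \le\ \E\,G_s+\tau(P_0+P_-).
\end{align*}
Combining these inequalities, we find
\begin{align*}
C_-=\tfrac14\E\,G_s-L_--\tfrac34\tau P_-\ \ge\ -\tfrac14\tau P_0\ \ge\ -\tfrac14\bar zP_0 .
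\end{align*}
Steps 1, 2 and 4 give (\ref{goal2}). This completes the proof of Lemma \ref{induction} and of Theorem \ref{main}.\qed

\section{Comparison with other memoryless rules}
A {\it memoryless rule} assigns to each value $v$ a distribution of bids in $[0,v]$, and to each cost $c$ a distribution of asks in $[c,1]$. A selected trader makes an independent draw from this distribution. Its total mass may be less than one, in which case the trader sometimes passes. No symmetry or regularity is assumed. The rule is described by
\begin{align*}
\beta_v(y)=\Pr({\rm bid}\ge y),\qquad\alpha_c(y)=\Pr({\rm ask}\le y).
\end{align*}
Its {\it guarantee} $e$ is the infimum of $V/W$ over all finite markets with $W>0$.

\begin{thm}\label{optimal}
Every memoryless rule has $e\le3/4$, so the censored rule has the largest guarantee. If a memoryless rule has $e=3/4$, then for every $y\in(0,1)$ there is a constant $k(y)>0$ such that
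\begin{align*}
\beta_{y+d}(y)=\alpha_{y-d}(y)=k(y)\,d\qquad\mbox{for all }0<d<\min(y,1-y).
\end{align*}
\end{thm}
In other words, within this range an optimal rule must accept a price with a probability proportional to the profit at that price. The censored rule does so with $k(y)=1$.\\

\noindent{\bf Proof}: We may assume that $e>0$. A buyer of value $v$ who is alone with a seller of cost $y<v$ must then be able to trade, so $\beta_v(y)>0$. Similarly, $\alpha_c(y)>0$ for $c<y$. For $c<y<v$ put
\begin{align*}
R=\frac{\alpha_c(y)}{\alpha_c(y)+\beta_v(y)},\qquad\xi=\frac{y-c}{v-c}.
\end{align*}
Suppose first that $\alpha_c$ and $\beta_v$ are continuous at $y$. Consider the market with one seller of cost $c$, one buyer of value $v$ and $K$ buyers of value $y$. Let each trader be selected at the times of an independent Poisson process of rate one. This does not change the distribution of the outcome.

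With probability $R$, the seller asks less than $y$ before the buyer of value $v$ has bid $y$ or more. No transaction precedes the first such ask. This ask and all earlier bids of that buyer lie below some $y'<y$. Since $\beta_y(y')>0$, the probability that one of the $K$ other buyers has already bid at least $y'$ tends to one as $K\to\infty$. One of them then obtains the unit. It follows that
\begin{align}\label{test}
\limsup_{K\to\infty}\frac VW\le1-R(1-\xi).
\end{align}
The same argument with $K$ sellers of cost $y$ gives the bound $1-(1-R)\xi$. Therefore
\begin{align}\label{two}
R(1-\xi)\le1-e,\qquad(1-R)\,\xi\le1-e .
\end{align}
Since $R$ is nondecreasing in $y$ and the points of continuity are dense, (\ref{two}) holds for all $y\in(c,v)$. Taking $\xi=1/2$ and adding the two inequalities gives $e\le3/4$.

Now let $e=3/4$ and fix $y$. For $\xi=1/2$, (\ref{two}) forces $R=1/2$. So $\alpha_{y-d}(y)$ and $\beta_{y+d}(y)$ have a common value $f(d)>0$. For general $\xi$, (\ref{two}) reads
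\begin{align*}
1-\frac1{4\xi}\le R\le\frac1{4(1-\xi)},
\end{align*}
and both bounds equal $\xi+O((\xi-\frac12)^2)$. With $c=y-d'$ and $v=y-(-d)=y+d$, this gives
\begin{align*}
\frac{f(d')}{f(d)}=\frac{d'}d+O\big((d'-d)^2\big)\qquad\mbox{as }d'\to d .
\end{align*}
Hence $f(d)/d$ has derivative zero everywhere and is constant.\qed\\

For traders who always quote their true valuation, $R=1/2$. Letting $\xi\to0$ in (\ref{two}) shows that their guarantee is at most $1/2$.

\section{Special case: the rescaled rule}
Under the rescaled rule, a seller whose cost is close to one concentrates her asks in a very short interval. She undercuts herself much faster than the best buyer raises his bid, and so she tends to sell to an extramarginal buyer. The next theorem measures the damage.

\begin{thm}\label{rescaled}
For $0<\delta\le1/2$, let $e_\delta$ be the infimum of the efficiency of the rescaled rule over all finite markets with $W>0$ that have a competitive price in $[\delta,1-\delta]$. Then
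\begin{align*}
\tfrac1{16}\sqrt\delta\le e_\delta\le2\sqrt\delta .
\end{align*}
In particular, the guarantee of the rescaled rule over all markets is zero.
\end{thm}
\noindent{\bf Proof}: The lower bound is proved in Appendix \ref{arescaled}. For the upper bound, use the markets of (\ref{test}) with $v=1-\delta$, which is a competitive price of these markets. With $\lambda=v/(1-c)$ we have $R=\lambda\xi/(\lambda\xi+1-\xi)$. The choice $\xi=1/(1+\sqrt\lambda)$ gives
\begin{align*}
e_\delta\le1-\frac\lambda{(1+\sqrt\lambda)^2}\le\frac2{1+\sqrt\lambda}.
\end{align*}
As $c\uparrow v$, the right-hand side tends to $2\sqrt\delta/(\sqrt\delta+\sqrt{1-\delta})\le2\sqrt\delta$.\qed

\section{Conclusion}
We have determined the worst-case efficiency of the complete CDA with single-unit traders who use the censored ZI-C rule. It equals $3/4$. Larger markets, unequal valuations and extramarginal traders on both sides cannot push it below the value in the example of Gode and Sunder. This gives an exact form to their thesis that the market substitutes in part for individual rationality.

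The bound also shows where intelligence is needed. To guarantee more than $3/4$ while avoiding losses, a trader must use something besides his own valuation, such as the standing quotes, the time elapsed or knowledge of the market. The way in which the no-loss constraint is programmed matters as well, since the rescaled rule has no positive guarantee over all markets.

Several questions remain open. The constants in Theorem \ref{rescaled} are not sharp. We do not know the worst limiting efficiency when a fixed market is replicated many times, although for the censored rule it is at least $3/4$. Finally, the proof does not cover traders with several units, a closing time, or an order book that is kept after a transaction.

\appendix
\section{Proof of Lemma \ref{pair}}\label{apair}
Let each trader be selected at the times of an independent Poisson process of rate one. The valid bids of buyer $i$, seen as points (time, price), form a Poisson process of intensity $w_i$ on $(0,\infty)\times[0,v_i]$. The valid asks of seller $j$ form one of intensity $w_j$ on $(0,\infty)\times[c_j,1]$.

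Let $c_j<y<v_i$. Apart from events of probability zero, the first transaction consists of seller $j$ accepting at time $s$ a bid $y$ of buyer $i$ exactly when
\begin{enumerate}
\item buyer $i$ bids $y$ at some time before $s$,
\item seller $j$ asks a price in $[c_j,y]$ at time $s$,
\item there is no bid above $y$ and no ask below $y$ before time $s$.
\end{enumerate}
The third event has probability $e^{-s\Phi(y)}$. We now use the Mecke equation (Last and Penrose, 2017, chapter 4). It states that the expected number of ordered pairs of points of a Poisson process with a given property is the integral, against the intensity at both points, of the probability that the property holds once these two points are added. The probability that $j$ accepts a bid of $i$ in ${\rm d}y$ is therefore
\begin{align*}
w_iw_j(y-c_j)\int_0^\infty s\,e^{-s\Phi(y)}\dd s\dd y=w_iw_j\frac{y-c_j}{\Phi(y)^2}\dd y .
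\end{align*}
In the same way, $i$ accepts an ask of $j$ in ${\rm d}y$ with probability $w_iw_j(v_i-y)\Phi(y)^{-2}\dd y$. Adding the two expressions proves the lemma.\qed

\section{Proof of Lemma \ref{ceiling}}\label{aceiling}
Write $z=z_i$. We may assume that $z>0$, since otherwise all terms vanish. In this appendix $\Phi$ stands for $\Phi(p+t)=I(t)+J(t)$. It is positive, so $\omega=I^2/\Phi^2$ is continuous. Let $g(t)$ be either $z-t$ or $t(z-t)$. Then
\begin{align}\label{tail}
\E\Big[\frac{g(U_+)}{I(U_+)}\,;\,U_+<z\Big]=\frac{g(0)}F+\int_0^z\omega\,\Big(\frac gI\Big)'\dd t .
\end{align}
For $n\ge1$ this holds because $g/I$ is Lipschitz on $[0,z]$ and vanishes at $z$. For $n=0$ we have $m=1$ and $I(t)=z-t$ on $[0,z]$. Then $g/I$ is a polynomial and $\Pr(U_+\ge z)=\omega(z)=0$, so (\ref{tail}) holds as well.

Direct differentiation gives
\begin{align*}
\omega\,\Big(\frac gI\Big)'-\Big(\frac g\Phi\Big)'=\frac{gJ'-g'J}{\Phi^2}.
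\end{align*}
The integral of $(g/\Phi)'$ over $[0,z]$ is $-g(0)/F$. Writing $t_j=c_j-p$ for an outside seller $j$, we find that (\ref{tail}) equals
\begin{align*}
\int_0^z\frac{gJ'-g'J}{\Phi^2}\dd t=\sum_{j\ {\rm outside},\ t_j<z}\ \int_{t_j}^z\frac{g(t)-g'(t)(t-t_j)}{\Phi^2}\dd t .
\end{align*}
For $g(t)=z-t$, the numerator is $z-t_j$. By (\ref{Pij}), the term of seller $j$ is then $P_{ij}$. For $g(t)=t(z-t)$, the numerator is $t_j(z-t_j)+(t-t_j)^2$, so this term is at least $t_jP_{ij}$. These are the two claims.\qed

\section{Proof of Lemma \ref{select}}\label{aselect}
Let $\pi_j$ be the probability that seller $j$ makes the first transaction. By (\ref{Pij}),
\begin{align*}
\pi_j=\int_{c_j}^1\frac{B(y)+(y-c_j)b(y)}{\Phi(y)^2}\dd y .
\end{align*}
Define
\begin{align*}
\nu=\frac{2T'}\Phi=\frac b{\Phi^2}-\Big(\frac B{\Phi^2}\Big)' .
\end{align*}
The two expressions agree by (\ref{T}), and $\nu\ge0$. Since $B(1)=0$, integration by parts gives $\pi_j=\int_0^1(y-c_j)^+\nu(y)\dd y$. The two expressions for $\nu$ also give
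\begin{align}\label{nu}
\int_0^pA\,\nu\dd y=T(p)^2=\frac{A(p)^2}{F^2},\qquad\int_p^1\nu\dd y\ge\frac{B(p)}{F^2}.
\end{align}
Put $Q=\sum(x_j-\bar x)^2=\sum(x_j-\bar x)x_j$. We have to show that $\sum(x_j-\bar x)\pi_j\ge Q/F$. We may assume that $A(p)=\sum x_j>0$, since otherwise both sides vanish.

For $y\ge p$ we have $\sum(x_j-\bar x)(y-c_j)^+=Q$. For $y=p-u<p$, consider
\begin{align*}
g(x)=(x-u)^+-\frac{A(y)}{A(p)}\,x .
\end{align*}
This function is convex, $g(0)=0$ and $\sum g(x_j)=0$. Lemma \ref{cross}, with $f(x)=x-\bar x$, yields
\begin{align*}
\sum(x_j-\bar x)(y-c_j)^+\ge\frac{A(y)}{A(p)}\,Q .
\end{align*}
Integrating against $\nu$ and using (\ref{nu}), we obtain
\begin{align*}
\sum(x_j-\bar x)\pi_j\ge Q\,\frac{A(p)+B(p)}{F^2}=\frac QF .
\end{align*}
This proves the lemma.\qed

\section{Lower bound for the rescaled rule}\label{arescaled}
Let $n_b(y)$ be the number of buyers with value above $y$, and $n_s(y)$ the number of sellers with cost below $y$. Their minimum equals $n_s$ below a competitive price and $n_b$ above it. Hence $W=\int_0^1\min(n_b,n_s)\dd y$. Put $\eta=\delta/2$ and $\kappa=1/\sqrt\eta$, and define
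\begin{align*}
W_\eta=\int_\eta^{1-\eta}\min(n_b,n_s)\dd y .
\end{align*}
In the initial market, the integrand is nondecreasing on $(0,\delta)$ and nonincreasing on $(1-\delta,1)$, so $W_\eta\ge W/2$. At the end of the auction, $W_\eta=0$.

Consider any stage at which a transaction is possible. Let $v$ and $c$ be the valuations of the next successful traders and $Y$ their price. Let $p$ be the supremum of the $y\in[0,1-\eta]$ with $n_s(y)\le n_b(y)$, and let $p'$ be defined as its mirror image. The transaction lowers the integrand of $W_\eta$ by at most one. At a level $y>v$ it lowers only $n_s$, so it can lower the integrand only if $y\le p$. A similar statement holds for $y<c$. Since $c\le Y\le v$, the decrease of $W_\eta$ is at most
\begin{align*}
(v-c)+(p-Y)^++(Y-p')^+ .
\end{align*}
We will show that
\begin{align}\label{price}
\E(p-Y)^+\le\tfrac52\kappa\,\E(v-c).
\end{align}
Using also the mirror image of (\ref{price}) and summing over all stages, we then get $W/2\le(1+5\kappa)V$. Since $2+10\kappa\le16/\sqrt\delta$, this is the required bound.

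Let $w$ be the total weight of the buyers with value at least $p$. These buyers are at least as numerous as the sellers with cost below $p$. Each of the buyers has weight at least one, and each of the sellers has weight at most $\kappa^2$. For $y=p-u<p$ we therefore have
\begin{align}\label{aw}
a(y)\le\kappa^2w,\qquad B(y)\ge wu .
\end{align}
If $w=0$, there is no seller below $p$ and (\ref{price}) is trivial. So let $w>0$.

In Lemma \ref{pair}, write $v_i-c_j=(v_i-y)+(y-c_j)$ and expand the square that appears in $\E(v-c)$. The Cauchy--Schwarz inequality and (\ref{aw}) give $\sum w_j((y-c_j)^+)^2\ge A^2/(\kappa^2w)$. Also, $\sum w_i((v_i-y)^+)^2\ge wu^2$. Hence
\begin{align}\label{surplus}
\E(v-c)\ge\int_0^p\Big(\frac{bA^2}{\kappa^2w}+2AB+awu^2\Big)\frac{{\rm d}y}{\Phi^2}.
\end{align}
Now put $r=\kappa wu$ and $g=ur/(r+A)$, both regarded as functions of $y<p$. Then $0\le g\le u$ and
\begin{align*}
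u-g\le\frac A{\kappa w},\qquad 0\le-g'=\frac{r^2+2rA+ura}{(r+A)^2}\le1+\kappa\le2\kappa .
\end{align*}
The same expression for $g'$, together with (\ref{aw}), shows that
\begin{align*}
-A^2g'\le2rA+ura\le2\kappa AB+\kappa awu^2 .
\end{align*}
Since $T(0)=0$ and $g\to0$ as $y\uparrow p$, integration by parts and (\ref{T}) give
\begin{align*}
\E(p-Y)^+=\int_0^puT'\dd y=\int_0^p\big[(u-g)(aB+bA)-g'A(A+B)\big]\frac{{\rm d}y}{\Phi^2}.
\end{align*}
By the preceding estimates, the expression in square brackets is at most
\begin{align*}
\Big(\kappa AB+\frac{bA^2}{\kappa w}\Big)+\big(2\kappa AB+\kappa awu^2\big)+2\kappa AB
=\kappa\Big(\frac{bA^2}{\kappa^2w}+5AB+awu^2\Big).
\end{align*}
Comparison with (\ref{surplus}) proves (\ref{price}).\qed

\section*{References}
\begin{description}
\item Caton, J., Schuler, J. and Vallier, K. (2026). Stateless AI traders in a continuous double auction: a study of agentic markets and agentic institutions. arXiv:2612.32070.
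\item Cliff, D. and Bruten, J. (1997). Zero is not enough: on the lower limit of agent intelligence for continuous double auction markets. Technical report, Hewlett-Packard Laboratories.
\item Gode, D.K. and Sunder, S. (1993a). Allocative efficiency of markets with zero-intelligence traders: market as a partial substitute for individual rationality. {\it Journal of Political Economy} 101, 119--137.
\item Gode, D.K. and Sunder, S. (1993b). Lower bounds for efficiency of surplus extraction in double auctions. In D. Friedman and J. Rust (eds.), {\it The Double Auction Market: Institutions, Theories, and Evidence}. Addison-Wesley.
\item Gode, D.K. and Sunder, S. (1997). What makes markets allocationally efficient? {\it Quarterly Journal of Economics} 112, 603--630.
\item Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}. Cambridge University Press.
\item LiCalzi, M. and Pellizzari, P. (2008). Zero-intelligence trading without resampling. In {\it Complexity and Artificial Markets}. Springer.
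\item Liu, Z., Qin, Y., Ren, Z. and Wang, Z. (2026). Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849.
\item Othman, A. (2008). Zero-intelligence agents in prediction markets. In {\it Proceedings of AAMAS 2008}.
\item Ruijgrok, M. (2012). A single-item continuous double auction game. arXiv:1210.5541.
\item Smith, V.L. (1962). An experimental study of competitive market behavior. {\it Journal of Political Economy} 70, 111--137.
\end{description}

\end{document}
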